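# Covariance shrinkage for autocorrelated data: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Analytic shrinkage of a covariance matrix requires an estimate of the total variance of the sample covariance. Bartz and Müller compared two such estimates for autocorrelated data, in a theorem for fixed sample size and growing dimension. That theorem is false as printed: three terms are misprinted, and its assumptions imply neither its variance bound nor its lower bound. This note proves the corrected theorem from a one-line formula for the bias-corrected estimator and a single moment inequality. All conclusions are recovered at the original rates under two additional assumptions. These are (1) necessary, (2) automatic for every stationary Gaussian model and (3) automatic for non-degenerate i.i.d. data.

## 1 Introduction and Motivation

When the dimension $p$ is large compared with the sample size $n$, the sample covariance $\mathbf S$ is commonly shrunk towards a simple target. The shrinkage intensity of Ledoit and Wolf [LW04] has numerator $\sum_{ij}\mathrm{Var}(S_{ij})$, which they estimate for i.i.d. data. Sancetta [San08] gave an estimator for dependent data, and Bartz and Müller [BM14] corrected its finite-sample bias. Their Theorem 1 describes the mean squared error of both estimators as $p\to\infty$.

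The only earlier proof known to me is in the supplement to [BM14]. It computes both biases lag by lag, splits the variance into terms, bounds a term involving one time point, and declares the others similar. Terms involving two time points, however, are not controlled by the assumptions. **The printed statement is false, so what is proved here is a corrected one.** Section 3 gives the counterexamples.

The proof is simpler in two ways. (i) The bias-corrected estimator equals $S_{ij}^2$ minus an average over distant pairs of times, so its bias can be read off. (ii) Both estimators are linear in the squared inner products of the observations, so one inequality replaces the term-by-term variance analysis. The lower bound, which is only asserted in [BM14], comes from $\mathrm{rank}\,\mathbf S\le n$. No result of [BM14] is used.

Several ingredients are known. Separating quadruples of distinct indices from the rest comes from [LW04, BM14]. The computation of Sancetta's bias is that of [BM14], condensed; see [FJ26] for recent formulas of this type. Variance estimators are treated as quadratic forms in [SS93], and Gram matrices are standard in fixed-$n$ asymptotics [HMN05, JM09]. Omitting nearby pairs of times is a known way to reduce bias [WS20, Zha26], and I recall the scalar form of the bias correction from [Has70].

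## 2 Shrinkage for autocorrelated data

Let $(x_t)$ be a stationary, mean zero sequence in $\mathbb R^p$ with covariance $\mathbf C$, and let $\mathbf S=\frac1n\sum_{t=1}^n x_tx_t^\top$. Stationarity is implicit in [BM14, eq. (4)]. The quantity to be estimated is

$$V:=\frac1{p^2}\sum_{ij}\mathrm{Var}(S_{ij}).$$

Fix an integer lag parameter $0\le b\le n-2$; at $b=n-1$ the bias correction divides by zero. Split $\{1,\dots,n\}^2$ into near and far pairs,

$$N=\{(t,u):|t-u|\le b\},\qquad F=\{(t,u):|t-u|>b\},\qquad |F|=(n-b)(n-b-1).$$

For fixed $i,j$ write $z_t=x_{it}x_{jt}$, so that $S_{ij}$ is the mean of $z_1,\dots,z_n$.

**Sancetta-estimator** With the truncated kernel, as in [BM14], this is

$$\widehat{\mathrm{Var}}(S_{ij})^{\mathrm{San},b}=\frac1{n^2}\sum_N(z_t-S_{ij})(z_u-S_{ij}).\tag{1}$$

**Bias-corrected (BC) estimator** The definition in [BM14] is

$$\widehat{\mathrm{Var}}(S_{ij})^{\mathrm{BC},b}=\frac{\sum_N(z_tz_u-S_{ij}^2)}{n\,\big(n-1-2b+b(b+1)/n\big)}.$$

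The denominator is $|F|$, and $z_tz_u-S_{ij}^2$ sums to zero over $N\cup F$. Therefore

$$\widehat{\mathrm{Var}}(S_{ij})^{\mathrm{BC},b}=S_{ij}^2-\frac1{|F|}\sum_F z_tz_u.\tag{2}$$

Let $\hat V^{\mathrm{San},b}$ and $\hat V^{\mathrm{BC},b}$ be the averages of (1) and (2) over all $p^2$ pairs $(i,j)$. This averaging turns $z_tz_u$ into

$$H_{tu}:=p^{-2}\langle x_t,x_u\rangle^2.$$

Expanding $S_{ij}=\frac1n\sum_tz_t$ thus shows that both estimators have the form

$$\hat V=\sum_{t,u}a_{tu}H_{tu},\qquad\text{with constants satisfying }\sum_{t,u}|a_{tu}|\le4.\tag{3}$$

### 2.1 Theoretical results

Consider a sequence of models with $n$ fixed and $p\to\infty$. Let $\gamma_1\ge\dots\ge\gamma_p$ be the eigenvalues of $\mathbf C$. Write $y_t$ and $\mathbf S'$ for $x_t$ and $\mathbf S$ in a corresponding orthonormal eigenbasis, and $y_i$ for $y_{i1}$. Let $Q$ be the set of quadruples $(i,j,k,l)$ of distinct indices, and put

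$$\varepsilon:=\frac{\sum_i\gamma_i^2}{(\sum_i\gamma_i)^2}\in[1/p,\,1].$$

The first four assumptions are those of [BM14]. All constants are independent of $p$.

**Assumption 1** (**A1**, eighth moments). $\frac1p\sum_i\mathbb E[x_{i1}^8]\le K_1$.

**Assumption 2** (**A2**, correlation of higher moments). *For each $s\ge0$, the averages over $Q$ of*

$$\mathrm{Cov}^2[y_{i1}y_{j1},\,y_{k,1+s}y_{l,1+s}]\quad\text{and of}\quad\mathrm{Cov}[(y_{i1}y_{j1})^2,\,(y_{k,1+s}y_{l,1+s})^2]$$

*are $\mathcal O(1/p)$.*

**Assumption 3** (**A3**, non-degeneracy). $\frac1p\sum_i\gamma_i\ge K_2>0$.

**Assumption 4** (**A4**, moment relation). *For $q=4,8$ and all $i$,*

$$(1+\beta_q)\,\mathbb E^2[y_i^{q/2}]\le\mathbb E[y_i^q]\le(1+\alpha_q)\,\mathbb E^2[y_i^{q/2}].$$

The next two assumptions are missing from [BM14]. Define

$$f^s_{ij}:=y_{i1}y_{j1}y_{i,1+s}y_{j,1+s},\qquad D_s:=\frac1{p^4}\sum_Q\mathrm{Cov}[f^s_{ij},f^s_{kl}],$$

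$$\delta:=\frac1p\sum_{i>n}\gamma_i,\qquad W:=\frac1{p^2}\sum_{i,j\le n}\mathrm{Var}(S'_{ij}).$$

**Assumption 5** (**A5**, lagged form of A2). $D_s=\mathcal O(\varepsilon)$ *for* $1\le s<n$.

**Assumption 6** (**A6**, no deterministic low-rank limit). $\liminf_{p\to\infty}(\delta+W)>0$.

**Remarks on the assumptions** A5 is the second half of A2 with the time indices rearranged and a more generous rate. At lag zero the two covariances coincide, so A2 already gives $D_0=\mathcal O(1/p)=\mathcal O(\varepsilon)$.

A6 holds as soon as a fixed share of the variance lies outside the top $n$ eigendirections. By Cauchy–Schwarz, $\gamma_1+\dots+\gamma_n\le\sqrt{n\varepsilon}\sum_i\gamma_i$. Hence A3 implies A6 whenever $\limsup\varepsilon<1/n$. This includes the whole regime $\varepsilon\to0$ in which the error term below vanishes.

To state the biases, put $c(s):=p^{-2}\sum_{ij}\mathrm{Cov}[x_{i1}x_{j1},\,x_{i,1+s}x_{j,1+s}]$.

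**Theorem 1** (fixed-$n$ asymptotics, corrected). *Let A1–A4 hold. Then*

$$V=\Theta(1)\tag{4}$$

*if and only if A6 holds. If A5 holds, then*

$$\mathbb E\big(\hat V^{\mathrm{San},b}-V\big)^2=\big(\mathrm{Bias}^{\mathrm{San},b}+\mathrm{Bias}^{\mathrm{San},b}_{\mathrm{TR}}\big)^2+\mathcal O(\varepsilon),\tag{5}$$

$$\mathbb E\big(\hat V^{\mathrm{BC},b}-V\big)^2=\big(\mathrm{Bias}^{\mathrm{BC},b}_{\mathrm{TR}}\big)^2+\mathcal O(\varepsilon),\tag{6}$$

*where*

$$\mathrm{Bias}^{\mathrm{San},b}:=-\frac{1+2b+b(b+1)/n}{n}\,V+\frac4{n^3}\sum_{s=1}^b\ \sum_{t=n-s+1}^n\ \sum_{u=1}^nc(|t-u|),$$

$$\mathrm{Bias}^{\mathrm{San},b}_{\mathrm{TR}}:=-\frac2n\sum_{s=b+1}^{n-1}\frac{n-s}n\,c(s),$$

$$\mathrm{Bias}^{\mathrm{BC},b}_{\mathrm{TR}}:=-\frac2{n-1-2b+b(b+1)/n}\sum_{s=b+1}^{n-1}\frac{n-s}n\,c(s).$$

*Conversely, if (6) holds for all sample sizes $2\le m\le n$ and all $0\le b\le m-2$, then A5 holds.*

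*Proof.* The complete proof is in the Supplemental Material at the end of this note. □

**Remarks on Theorem 1** (i) The bias formulas are exact and need neither A5 nor A6.

(ii) They differ from the printed ones in three places. In $\mathrm{Bias}^{\mathrm{San},b}$, [BM14] has $-b(b+1)/n$ and starts the sum at $t=n-s$. In $\mathrm{Bias}^{\mathrm{BC},b}_{\mathrm{TR}}$, it omits $(n-s)/n$. The sign and the factor appear correctly in the derivation in its supplement.

(iii) By the two converses, Theorem 1 covers every model satisfying A1–A4 for which the conclusions of [BM14], with these misprints removed, hold at all sample sizes and lags. The lag $b=0$ is the case $b<1$ of [BM14, footnote 5]. An exact criterion for one isolated pair $(n,b)$ is given after the proof.

## 3 Counterexamples

**Example 1: A1–A4 imply neither (5) nor (6).** Let $g_t$ be i.i.d. $\mathcal N(0,\mathbf I_p)$. Let $\xi_t\in\{0,1\}$ be i.i.d. fair coin flips, independent of the $g_t$, and set

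$$x_t=g_{t+\xi_t}.$$

This is a temporal relative of the Gaussian scale mixtures used as counterexamples in [JM09]. The sequence is stationary and 1-dependent, with $x_t\sim\mathcal N(0,\mathbf I_p)$. So A1, A3, A4 and A6 hold, and $\varepsilon=1/p$. Four entries with distinct coordinate indices are i.i.d. standard normal given $\xi$, whatever their times. The same is then true unconditionally, so every covariance in A2 is zero.

Take $n=3$ and $b=1$. Since $c(2)=0$, the BC bias vanishes in both its printed and its corrected form, and (6) predicts a mean squared error of $\mathcal O(1/p)$.

By the law of large numbers, $H_{tu}\to\mathbf 1\{t+\xi_t=u+\xi_u\}$. The convergence holds in $L^2$ because all moments of $H_{tu}$ are bounded in $p$. With probability $1/2$ the three observations are distinct, and otherwise exactly one adjacent pair coincides. By (2),

$$\hat V^{\mathrm{BC},1}=\frac19\sum_{t,u}H_{tu}-H_{13}\ \longrightarrow\ \frac39\ \text{ or }\ \frac59,$$

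respectively. The estimator is unbiased, so $V\to4/9$ and the mean squared error tends to $1/81$, not to zero.

In the same two cases $\hat V^{\mathrm{San},1}$ tends to $6/81$ or $8/81$, so its mean squared error tends to $842/81^2$. Since $c(0)\to1$ and $c(1)\to1/4$, the squared bias tends to $841/81^2$, and its printed version to $25/81^2$. Thus (5) also fails in both forms.

**Example 2: A1–A4 do not imply (4).** For $k\in\mathbb Z/n\mathbb Z$, let $v_k\in\mathbb R^p$ be the indicator vector of the coordinates congruent to $k$. Let $U$ be uniform on $\mathbb Z/n\mathbb Z$, let $\sigma$ be an independent fair sign, and set $x_t=\sigma v_{t+U}$. This sequence is stationary with mean zero. A1 and A3 hold with $K_1=1$ and $K_2=1/n$.

Choose an eigenbasis containing the normalized $v_k$. Each $y_t$ has only one nonzero coordinate, so every covariance in A2 is zero. A4 holds with all four constants equal to $n-1$. But $n$ consecutive observations visit each $v_k$ exactly once. Hence $\mathbf S=\frac1n\sum_kv_kv_k^\top$ is deterministic and $V=0$. Here $\varepsilon\to1/n$, so the threshold $1/n$ in Section 2.1 is sharp.

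## 4 Standard Models: Gaussian and i.i.d. Data

For the models simulated in [BM14], and for any other stationary Gaussian model, the original assumptions suffice.

**Proposition 1.** *Let A1–A4 hold. If $(x_t)$ is a Gaussian process, or is i.i.d. with $\beta_4>0$, then A5 and A6 hold.*

*Proof.* **A5 for i.i.d. data** For $s\ge1$ and distinct indices, $\mathrm{Cov}[f^s_{ij},f^s_{kl}]=\mathbb E^2[y_iy_jy_ky_l]=\mathrm{Cov}^2[y_iy_j,y_ky_l]$. The first half of A2 applies.

**A5 for Gaussian data** Put $a_\pm=(x_1\pm x_{1+s})/2$ and $T=\langle x_1,x_{1+s}\rangle/p=(|a_+|^2-|a_-|^2)/p$. The covariance matrices of $a_+$ and $a_-$ sum to $\mathbf C$, so the eigenvalues $\mu_k$ of either satisfy $\sum\mu_k^2\le\sum\gamma_i^2$.

After centering, $|a_\pm|^2$ has the law of $\sum\mu_k(\zeta_k^2-1)$ with i.i.d. standard normal $\zeta_k$. Its fourth moment is at most $60(\sum\mu_k^2)^2$. A1 gives $|\mathbb ET|\le\frac1p\sum\gamma_i=\mathcal O(1)$, and therefore also $\|T-\mathbb ET\|_{L^4}^2=\mathcal O(\varepsilon)$. Hence

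$$\mathrm{Var}(H_{1,1+s})\le\mathbb E\big(T^2-(\mathbb ET)^2\big)^2\le\|T-\mathbb ET\|_{L^4}^2\,\|T+\mathbb ET\|_{L^4}^2=\mathcal O(\varepsilon).$$

Inequality (8) below, which uses only A1 and A4, now gives A5.

**A6** In both cases $\mathrm{Cov}[y_{it}^2,y_{iu}^2]\ge0$ and $\mathrm{Var}(y_i^2)\ge\beta\gamma_i^2$, with $\beta=2$ or $\beta=\beta_4$. Thus $\mathrm{Var}(S'_{ii})\ge\beta\gamma_i^2/n$. By A3, either $\delta\ge K_2/2$ or $\frac1p\sum_{i\le n}\gamma_i\ge K_2/2$. In the second case $W\ge\beta K_2^2/(4n^2)$. □

## 5 Discussion

At fixed $n$, both estimators depend on the data only through the squared inner products $H_{tu}$. Their biases follow from stationarity alone, while their variances are small when the $H_{tu}$ concentrate. The assumptions of [BM14] control the diagonal entries $H_{tt}$, and A5 controls the others.

The comparison of biases in [BM14] therefore stands: the BC estimator has only truncation bias, and Sancetta's has an additional term. The claim that high dimension averages out the remaining error is true for Gaussian data with $\varepsilon\to0$. It can fail when the temporal dependence is itself random and shared by all coordinates.

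# Supplemental Material

## Proof of Theorem 1

Put $\bar\gamma=\frac1p\sum_i\gamma_i$ and $K_3=(1+\alpha_8)(1+\alpha_4)^2$. Jensen's inequality with A1, and then A4, give

$$\bar\gamma^4\le K_1,\qquad\mathbb E[y_i^8]\le K_3\gamma_i^4.\tag{7}$$

We first prove (4). Since mean squared error is squared bias plus variance, (5) and (6) then follow from the two biases and a bound on the variance.

**Order of $V$** The Frobenius norm is rotation invariant, so $p^2V=\mathbb E\|\mathbf S-\mathbf C\|^2=\sum_{ij}\mathrm{Var}(S'_{ij})$. Also $\mathrm{Var}(S'_{ij})\le\mathbb E[y_i^2y_j^2]\le(1+\alpha_4)\gamma_i\gamma_j$. Hence $V=\mathcal O(1)$ and

$$W\le V\le W+2(1+\alpha_4)\bar\gamma\,\delta.$$

So (4) implies A6.

For the reverse implication, let $\mathbf P$ be the orthogonal projection onto the span of $x_1,\dots,x_n$. In the eigenbasis its diagonal entries lie in $[0,1]$ and sum to at most $n$. Therefore

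$$\mathrm{tr}\,\mathbf S=\mathrm{tr}(\mathbf{PC})+\mathrm{tr}\big(\mathbf P(\mathbf S-\mathbf C)\big)\le\gamma_1+\dots+\gamma_n+\sqrt n\,\|\mathbf S-\mathbf C\|.$$

Taking expectations gives $\delta\le\sqrt{nV}$. Together with $W\le V$, this shows that A6 implies (4).

**Bias of the Sancetta estimator** Fix $i,j$, and put $v=\mathrm{Var}(S_{ij})$ and $r_t=\mathrm{Cov}[z_t,S_{ij}]=\frac1n\sum_u\mathrm{Cov}[z_t,z_u]$. A summand of (1) has expectation $\mathrm{Cov}[z_t,z_u]+v-r_t-r_u$, and the covariances sum to $n^2v$ over $N\cup F$. So the bias of (1) is

$$-\frac1{n^2}\sum_F\mathrm{Cov}[z_t,z_u]+\frac1{n^2}\sum_N(v-r_t-r_u).$$

There are $2(n-s)$ pairs at distance $s\ge1$, so the first term averages over $i,j$ to $\mathrm{Bias}^{\mathrm{San},b}_{\mathrm{TR}}$. For the second, $\sum_tr_t=nv$ and $r_t=r_{n+1-t}$ give

$$\sum_{t=1}^{n-s}(v-r_t-r_{t+s})=-(n+s)v+2\sum_{t=n-s+1}^nr_t.$$

Count $s=0$ once and $s=1,\dots,b$ twice, divide by $n^2$, and average over $i,j$. The result is $\mathrm{Bias}^{\mathrm{San},b}$.

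**Bias of the BC-estimator** All $z_t$ have the same mean as $S_{ij}$. So (2) has expectation

$$\mathrm{Var}(S_{ij})-\frac1{|F|}\sum_F\mathrm{Cov}[z_t,z_u],$$

and its bias averages over $i,j$ to $\mathrm{Bias}^{\mathrm{BC},b}_{\mathrm{TR}}$.

**Bound on the variance** Inner products are rotation invariant, so $H_{1,1+s}=p^{-2}\sum_{ij}f^s_{ij}$. Hölder's inequality and (7) give $\|f^s_{ij}\|_{L^2}\le\sqrt{K_3}\,\gamma_i\gamma_j$. In a quadruple outside $Q$, at least one of the six pairs of indices coincides. Hence, for every $s\ge0$,

$$\big|\mathrm{Var}(H_{1,1+s})-D_s\big|\le\frac{K_3}{p^4}\sum_{(i,j,k,l)\notin Q}\gamma_i\gamma_j\gamma_k\gamma_l\le\frac{6K_3}{p^4}\Big(\sum_i\gamma_i^2\Big)\Big(\sum_i\gamma_i\Big)^2\le6K_1K_3\,\varepsilon.\tag{8}$$

By (3), stationarity and the triangle inequality for standard deviations, either estimator satisfies

$$\mathrm{Var}(\hat V)\le16\Big(\max_{0\le s<n}D_s+6K_1K_3\,\varepsilon\Big).$$

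This is $\mathcal O(\varepsilon)$ by A2 for $s=0$ and by A5 for $s\ge1$, which proves (5) and (6).

**Necessity of A5** For sample size $m$, put $M=m^{-2}\sum_{t,u\le m}H_{tu}$. Formula (2) gives $(m-1)\hat V^{\mathrm{BC},0}=\frac1m\sum_tH_{tt}-M$ and $\hat V^{\mathrm{BC},m-2}=M-H_{1m}$. Adding these,

$$H_{1m}=\frac1m\sum_{t=1}^mH_{tt}-(m-1)\hat V^{\mathrm{BC},0}-\hat V^{\mathrm{BC},m-2}.$$

The first term has variance $\mathcal O(\varepsilon)$ by A2 and (8). So do the other two if (6) holds, because the bias formula is exact. Then (8) gives $D_{m-1}=\mathcal O(\varepsilon)$ for $2\le m\le n$, which is A5. □

**Remark on a single pair $(n,b)$** Let $e_{ij}$ be the estimator (1) or (2) computed from the $y_t$. Then $\hat V=p^{-2}\sum_{ij}e_{ij}$ and $\|e_{ij}\|_{L^2}\le4\sqrt{K_3}\,\gamma_i\gamma_j$, so the count in (8) applies to $e_{ij}$ as well. Under A1–A4, the corresponding formula (5) or (6) therefore holds for that pair if and only if $p^{-4}\sum_Q\mathrm{Cov}[e_{ij},e_{kl}]=\mathcal O(\varepsilon)$.
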